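# A Stochastic Method that Converges on Every Instance of the MAP Problem in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Online Maximum a Posteriori Estimation (G-OPE) is a stochastic Frank–Wolfe method for the non-concave problem of inferring topic proportions. Its convergence theorem contains no rate, and the published proof presupposes that the iterates have a limit. We give an analysis that needs no nondegeneracy assumption. On every instance, the objective value and the averaged Frank–Wolfe gap of G-OPE converge almost surely at rate $O(\sqrt{\log\log t/t})$, and this order is exact for the gap. With $K$ topics, the iterates converge for every document and every topic matrix whenever the Dirichlet parameter is not a fraction with denominator below $K$. This covers the standard choice $1/K$. We then propose Tilted G-OPE, which has the same cost per iteration. Its iterates converge almost surely to a stationary point on every instance, and its value and averaged gap converge at a rate within an arbitrarily slowly growing factor of $1/t$. The last result extends to every analytic objective on every polytope.

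**Keywords.** Topic models, MAP estimation, Frank–Wolfe method, convergence of iterates, non-convex optimization.

## 1 Introduction

Latent Dirichlet Allocation (LDA) [4] describes each document by a vector of topic proportions. The maximum a posteriori (MAP) estimate of this vector is NP-hard to compute in the worst case when the Dirichlet parameter $\alpha$ is below one [19]. That is the usual regime, so one asks instead for convergence to a stationary point.

Than and Doan [21] introduced OPE for this purpose. Vu, Bui, Than and Ichise [23] generalized it to G-OPE, which samples the likelihood with probability $p$ and the prior otherwise. Their Theorem 1 asserts that, almost surely, the sampled objective converges to the true one and the iterates converge to a local maximal or stationary point.

That theorem gives no rate. Its proof introduces the limit of the iterates without showing that it exists, and its summability argument controls the gap only along a subsequence. The missing step is substantial, since Frank–Wolfe iterates can fail to converge even on smooth convex problems [5].

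Our contributions are the following.

— For unmodified G-OPE we prove an almost sure rate on every instance, with explicit constants and a matching lower bound for the gap (Theorem 1).

— We prove that its iterates converge whenever $\alpha$ avoids an explicit set of fractions that depends only on $K$. This includes the setting $K=100$, $\alpha=0.01$ of [23].

— We propose Tilted G-OPE (TG-OPE), whose iterates converge on every instance and whose rate is nearly $1/t$ (Theorem 2). The known general rate for plain non-convex Frank–Wolfe is $1/\sqrt t$, without convergence of the iterates [13, 14].

**Organization:** Section 2 recalls the problem and earlier guarantees. Section 3 presents the new algorithm and proves the two theorems. Section 4 gives examples and Section 5 concludes. Sections 6 and 7 prove three geometric lemmas used in Section 3.

**Notation:** $\Delta_n$ is the unit simplex in $\mathbb R^n$. For fixed $K\ge2$ and $0<\epsilon<1/K$, we put $\overline\Delta_K=\{x\in\Delta_K: x_k\ge\epsilon\text{ for all }k\}$. The gradient of $f$ is $f'$, with coordinates $\partial_kf$. The subscripts $t,T$ on $\theta$ denote iterations, and $k,l$ denote coordinates. Norms are Euclidean. Constants in $O(\cdot)$ may depend on the instance and on the run.

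## 2 Related Work

An *instance* consists of nonnegative integer word counts $d_j$, topics $\beta_1,\dots,\beta_K\in\Delta_V$, a parameter $\alpha>0$, and $\epsilon$. Sums over $j$ run over the terms with $d_j>0$, and each such term has $\beta_{kj}>0$ for some $k$. The MAP problem is to maximize over $\overline\Delta_K$ the function

$$f=g_1+g_2,\qquad g_1(\theta)=\sum_jd_j\log\sum_{k=1}^K\theta_k\beta_{kj},\qquad g_2(\theta)=(\alpha-1)\sum_{k=1}^K\log\theta_k. \tag{1}$$

It is real-analytic near $\overline\Delta_K$. For $p\in(0,1)$, let $G_1=g_1/p$ and $G_2=g_2/(1-p)$.

**Algorithm 1** G-OPE [23]

> Choose any $\theta_1\in\overline\Delta_K$. For $t=1,2,\dots$:
>
> 1. Independently pick $f_t=G_1$ with probability $p$, and $f_t=G_2$ otherwise.
> 2. Set $F_t=\frac1t\sum_{h=1}^tf_h$.
> 3. Let $e_t$ be a vertex of $\overline\Delta_K$ maximizing $\langle F_t'(\theta_t),x\rangle$.
> 4. Set $\theta_{t+1}=\theta_t+(e_t-\theta_t)/t$.

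Ties may be broken arbitrarily. OPE is the case $p=1/2$. We take $e_t$ in $\overline\Delta_K$, as in [21] and in the proof in [23], because $f$ is undefined on the boundary of $\Delta_K$.

On a polytope $P$, here $P=\overline\Delta_K$, stationarity is measured by the Frank–Wolfe gap:

$$\Gamma(u,\theta)=\max_{x\in P}\langle u,x-\theta\rangle,\qquad \mathrm{gap}(\theta)=\Gamma(f'(\theta),\theta),\qquad \overline{\mathrm{gap}}_T=\frac1T\sum_{t=T}^{2T-1}\mathrm{gap}(\theta_t).$$

A point is *stationary* if its gap is zero. The gap is computed from the same two gradients as $F_t'$. One can therefore return an iterate with gap at most $\overline{\mathrm{gap}}_T$ at essentially no extra cost.

Than and Doan [21] state a rate $O(1/t)$ for the iterates of OPE, inferring it from the step length. Section 4 shows that this rate does not hold. A rate of the same order is reported for the later variant BOPE [6], which we do not analyze.

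For general smooth objectives, Lacoste-Julien [13] bounds the best gap by $O(T^{-1/2})$ using adaptive steps. The closest stochastic result is due to Lafond, Wai and Moulines [14]. With averaged sample functions and steps $t^{-a}$, $1/2\le a<1$, they bound the best gap by $O(\max\{T^{a-1},\sqrt{\log T/T}\})$ with high probability. This excludes the step $1/t$ of G-OPE. Both bounds hold in finite time, whereas ours are asymptotic. Neither gives convergence of the iterates or a rate for the objective value.

Stronger conclusions are known for other problems or other methods. Harks [10] proves an $O(1/t)$ rate for the iterates on polytopes under monotonicity and coercivity, which here would require $f$ to be concave. The Kurdyka–Łojasiewicz property gives convergence for strongly convex maximization [1] and for Frank–Wolfe variants that satisfy an angle condition [18]. Those rates depend on the Łojasiewicz exponent and can be linear. The arguments need sufficient ascent at each iteration, which the prescribed steps of G-OPE do not provide.

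## 3 Tilted Generalized Online Maximum a Posteriori Estimation

### 3.1 Algorithm and Main Results

TG-OPE makes three changes to G-OPE. It couples the Bernoulli draws by systematic sampling [15], so that each draw still selects $G_1$ with probability $p$ but the counts stay balanced. It uses the classical step $2/(t+1)$. Finally, it adds a vanishing random linear term, in the spirit of viscosity selection [2]. Since this term vanishes, the limit is stationary for $f$ itself.

Fix a positive sequence $\omega_t$ with

$$\omega_t\to\infty,\qquad \omega_{t+1}/\omega_t=1+o(1/t).$$

For example, $\omega_t=\log\log(t+2)$ qualifies, as does any further iterated logarithm, suitably shifted.

**Algorithm 2** TG-OPE

> Draw $U$ uniformly from $[0,1)$ and $v$ from the standard Gaussian law on $\mathbb R^K$. Choose any $\theta_1\in\overline\Delta_K$. For $t=1,2,\dots$:
>
> 1. Pick $f_t=G_1$ if $\lfloor tp+U\rfloor>\lfloor(t-1)p+U\rfloor$, and $f_t=G_2$ otherwise.
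> 2. Set $F_t=\frac1t\sum_{h=1}^tf_h$.
> 3. Let $e_t$ be a vertex of $\overline\Delta_K$ maximizing $\langle F_t'(\theta_t)+(\omega_t/t)v,\,x\rangle$.
> 4. Set $\theta_{t+1}=\theta_t+2(e_t-\theta_t)/(t+1)$.

Define

$$\delta_t=\sqrt{\frac{2\log\log t}{p(1-p)\,t}}\quad(t\ge3),\qquad R_K=\Big\{\frac iq:\ i,q\in\mathbb Z,\ 1\le i\le q\le K-1\Big\}.$$

The set $R_K$ contains no number below $1/(K-1)$. In particular $1/K\notin R_K$.

**Theorem 1 (Convergence of G-OPE).** *Fix any instance and any $p\in(0,1)$. For Algorithm 1, the following hold with probability one.*

1. *$\max_{\overline\Delta_K}|F_t-f|=O(\delta_t)$.*

2. *$f(\theta_t)$ converges to a limit $c$, and*
$$\limsup_{t\to\infty}\frac{|f(\theta_t)-c|}{\delta_t}\le\frac{2|1-\alpha|}{\epsilon},\qquad \limsup_{T\to\infty}\frac{\overline{\mathrm{gap}}_T}{\delta_T}\le\frac{8|1-\alpha|}{\epsilon}.$$
*Moreover $\mathrm{gap}(\theta_t)=O(\sqrt{\delta_t})$, so every cluster point is stationary.*

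3. *If $\alpha\notin R_K$, then $\theta_t$ converges to a stationary point.*

4. *Whenever $\theta_t$ converges to a point $\theta^*$, we have for all $k,l$*
$$\limsup_{T\to\infty}\frac{\overline{\mathrm{gap}}_T}{\delta_T}\ge\frac{|1-\alpha|}{\sqrt2}(\theta_k^*-\epsilon)(\theta_l^*-\epsilon)\Big|\frac1{\theta_k^*}-\frac1{\theta_l^*}\Big|.$$
*If the right side is positive for some $k,l$, then also $\limsup_t\|\theta_t-\theta^*\|/\delta_t>0$.*

**Theorem 2 (Convergence of TG-OPE).** *Fix any instance and any $p\in(0,1)$. For Algorithm 2, the following hold with probability one.*

1. *$\max_{\overline\Delta_K}|F_t-f|=O(1/t)$.*

2. *$\theta_t$ converges to a stationary point $\theta^*$ of $f$.*

3. *$|f(\theta_t)-f(\theta^*)|=O(\omega_t/t)$ and $\overline{\mathrm{gap}}_T=O(\omega_T/T)$.*

*If one takes $v=0$ instead, then $f(\theta_t)$ converges at rate $O(1/t)$ and $\overline{\mathrm{gap}}_T=O(1/T)$.*

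### 3.2 Four Lemmas

Except in Lemma 2, $P\subset\mathbb R^K$ is now any polytope and $f$ is any function that is real-analytic near $P$.

A concave function satisfies $\max f-f(\theta)\le\mathrm{gap}(\theta)$. The first lemma says that an analytic function nearly satisfies this inequality close to any level, even when its gradient is perturbed.

**Lemma 1.** *For every $c\in\mathbb R$ and $\eta>0$ there is $r>0$ such that*

$$|f(\theta)-c|\le(1+\eta)\,\Gamma(f'(\theta)+w,\theta)+\eta\|w\| \tag{2}$$

*for all $w\in\mathbb R^K$ and all $\theta\in P$ with $|f(\theta)-c|\le r$.*

**Lemma 2.** *If $\alpha\notin R_K$, the function (1) has finitely many stationary points in $\overline\Delta_K$.*

The third lemma handles infinite stationary sets. For $v\in\mathbb R^K$, let $Z(v)$ be the set of points $\theta\in P$ for which there are $x_n\in P$ and $\tau_n>0$ with

$$x_n\to\theta,\qquad\tau_n\to0,\qquad\Gamma(f'(x_n)+\tau_nv,\,x_n)/\tau_n\to0.$$

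By continuity, every point of $Z(v)$ is stationary.

**Lemma 3.** *$Z(v)$ is finite for Lebesgue almost every $v$.*

Lemmas 1 and 3 are proved in Section 6, and Lemma 2 in Section 7.

Both algorithms have the form

$$e_t\in\arg\max_{x\in P}\langle u_t,x\rangle,\qquad\theta_{t+1}=\theta_t+\gamma_t(e_t-\theta_t), \tag{3}$$

with the schedule $\gamma_t=1/t$ or the schedule $\gamma_t=2/(t+1)$. In both cases $1/t\le\gamma_t\le2/t$.

Put $\mathrm{osc}(w)=\max_{x,y\in P}\langle w,x-y\rangle$, and take any decomposition $u_t=f'(\theta_t)+b+w$. Optimality of $e_t$ gives $\langle f'(\theta_t)+b,x-e_t\rangle\le\mathrm{osc}(w)$ for all $x\in P$. By Taylor's formula,

$$f(\theta_{t+1})-f(\theta_t)+\langle b,\theta_{t+1}-\theta_t\rangle\ge\gamma_t\big[\Gamma(f'(\theta_t)+b,\theta_t)-\mathrm{osc}(w)-L\gamma_t\big], \tag{4}$$

where $L$ depends only on $f$ and $P$.

Call a positive sequence $r_t$ *matched* to the schedule if

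$$r_{t+1}=r_t\big(1-(\tfrac12+o(1))\gamma_t\big).$$

Then $r_t\to0$, and telescoping gives $\sum_{h\ge t}\gamma_hr_h=(2+o(1))r_t$. The sequences $\delta_t$ and $\omega_t\delta_t$ are matched to $1/t$. The sequences $1/t$ and $\omega_t/t$ are matched to $2/(t+1)$.

**Lemma 4.** *Let $r_t$ be matched and $A>0$. Suppose that the iterates (3) satisfy, for all large $t$,*

$$f(\theta_{t+1})\ge f(\theta_t)+\gamma_t\big(\mathrm{gap}(\theta_t)-Ar_t\big). \tag{5}$$

*Then $f(\theta_t)$ has a limit $c$, and*

$$|f(\theta_t)-c|\le(2A+o(1))r_t,\qquad\overline{\mathrm{gap}}_T\le(8A+o(1))r_T,\qquad\mathrm{gap}(\theta_t)=O(\sqrt{r_t}).$$

**Proof:** The sequence $f(\theta_t)-A\sum_{h\ge t}\gamma_hr_h$ is bounded and eventually nondecreasing. Hence $f(\theta_t)$ has a limit $c$, and $E_t=c-f(\theta_t)$ satisfies $E_t\ge-(2A+o(1))r_t$.

Fix $\kappa\in(1/2,1)$ and $B>A/(\kappa-1/2)$. Lemma 1 with $w=0$ gives $\mathrm{gap}(\theta_t)\ge\kappa E_t$ for large $t$. Thus, eventually,

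$$E_{t+1}\le(1-\kappa\gamma_t)E_t+A\gamma_tr_t,\qquad Br_{t+1}\ge(1-\kappa\gamma_t)Br_t+A\gamma_tr_t.$$

So $D_t=\max\{E_t-Br_t,0\}$ satisfies $D_{t+1}\le(1-\kappa\gamma_t)D_t$, and

$$\frac{D_{t+1}}{r_{t+1}}\le\big(1-(\kappa-\tfrac12+o(1))\gamma_t\big)\frac{D_t}{r_t}.$$

Since $\sum\gamma_t=\infty$, we get $D_t/r_t\to0$, that is, $\limsup E_t/r_t\le B$. Letting $\kappa\to1$ and $B\to2A$ proves the first bound.

Summing (5) now gives

$$\sum_{t\ge T}\gamma_t\,\mathrm{gap}(\theta_t)\le E_T+A\sum_{t\ge T}\gamma_tr_t\le(4A+o(1))r_T.$$

The second bound follows because $\gamma_t\ge1/(2T)$ for $t<2T$.

Finally, the gap is Lipschitz on $P$. Choose $M>\max_P\mathrm{gap}$ such that $|\mathrm{gap}(\theta_{t+1})-\mathrm{gap}(\theta_t)|\le M/t$ for all $t$, and put $g=\mathrm{gap}(\theta_T)$. Then $\mathrm{gap}(\theta_{T+i})\ge g/2$ for all integers $0\le i\le gT/(2M)$. Hence $\overline{\mathrm{gap}}_T\ge g^2/(4M)$, which gives the third bound. ∎

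We also use an elementary fact: a bounded sequence with finitely many cluster points converges if its increments tend to zero. Indeed, it eventually stays in small, separated balls around those points and cannot jump between them.

### 3.3 Proof of Theorem 1

Let $a_t$ be the number of draws of $G_1$ up to time $t$, and let $S_t=a_t-tp$. We use Strassen's law of the iterated logarithm [20]. With $S$ interpolated linearly, the functions

$$s\mapsto S_{sn}\big/\sqrt{2p(1-p)\,n\log\log n}$$

almost surely form a relatively compact sequence in $C[0,1]$. Its cluster points are exactly the absolutely continuous functions $h$ with $h(0)=0$ and $\int_0^1h'^2\le1$. We work on this event.

*Part 1.* As in [23],

$$F_t-f=\frac{S_t}{t}(G_1-G_2), \tag{6}$$

and $S_t/t=O(\delta_t)$.

*Part 2.* For large $t$ we have $a_t>0$, and

$$\frac{tp}{a_t}F_t=f+\lambda_tg_2,\qquad\lambda_t=-\frac{S_t}{(1-p)a_t},\qquad\limsup_t\frac{|\lambda_t|}{\delta_t}=1.$$

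A positive factor does not change the maximizing vertices. So (3) holds with $u_t=f'(\theta_t)+\lambda_tg_2'(\theta_t)$.

The coordinates of $g_2'$ have a common sign and absolute value at most $|1-\alpha|/\epsilon$. Hence $\mathrm{osc}(g_2'(\theta_t))\le|1-\alpha|/\epsilon$. Since $\gamma_t=o(\delta_t)$, inequality (4) with $b=0$ gives (5) with $r_t=\delta_t$ and any $A>|1-\alpha|/\epsilon$. Lemma 4 proves the claim.

*Part 3.* By part 2 and Lemma 2 there are finitely many cluster points, all stationary. The increments tend to zero, so $\theta_t$ converges.

*Part 4.* Assume that the right side is positive, and put $H(\theta)=\partial_kg_2(\theta)-\partial_lg_2(\theta)$. After exchanging $k$ and $l$ if necessary,

$$H(\theta^*)=|1-\alpha|\,\big|1/\theta_k^*-1/\theta_l^*\big|>0.$$

Apply Strassen's law with $h(s)=-s$ and put $T=\lfloor n/2\rfloor$. Along a subsequence of $T$,

$$\lambda_t=(1+o(1))\,\delta_T/\sqrt2\qquad\text{uniformly for }T\le t<2T.$$

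Let $z_l$ be the vertex of $\overline\Delta_K$ whose $l$-th coordinate exceeds $\epsilon$. Since $t\theta_{t+1}=\sum_{h\le t}e_h$, the proportion of times $t\in[T,2T)$ with $e_t=z_l$ tends to

$$\frac{\theta_l^*-\epsilon}{1-K\epsilon}\ge\theta_l^*-\epsilon.$$

At each such time the $l$-th coordinate of $u_t$ is at least the $k$-th, so $\partial_lf(\theta_t)-\partial_kf(\theta_t)\ge\lambda_tH(\theta_t)$. On $\overline\Delta_K$ we have

$$\mathrm{gap}(\theta)=\sum_{i=1}^K(\theta_i-\epsilon)\Big(\max_m\partial_mf(\theta)-\partial_if(\theta)\Big). \tag{7}$$

Keeping only the term $i=k$ gives, at those times,

$$\mathrm{gap}(\theta_t)\ge(1+o(1))(\theta_k^*-\epsilon)H(\theta^*)\,\delta_T/\sqrt2.$$

Averaging over $[T,2T)$ proves the inequality. The statement about distances follows because the gap is Lipschitz and vanishes at $\theta^*$. ∎

### 3.4 Proof of Theorem 2

We prove a statement that applies beyond topic models.

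**Proposition 1.** *Let $f$ be real-analytic near a polytope $P$, and let $v$ be such that $Z(v)$ is finite. Let $\tau_t$ be matched, with $t\tau_t\to\infty$. Suppose that (3) is run with*

$$u_t=f'(\theta_t)+\tau_tv+w_t,\qquad\|w_t\|=o(\tau_t).$$

*Then $\theta_t$ converges to a stationary point $\theta^*$. Moreover $|f(\theta_t)-f(\theta^*)|=O(\tau_t)$ and $\overline{\mathrm{gap}}_T=O(\tau_T)$.*

**Proof:** Inequality (4) with $b=0$ gives (5) with $r_t=\tau_t$ and some $A$. By Lemma 4, $f(\theta_t)$ tends to a limit $c$ and both rates hold. It remains to show that $\theta_t$ converges to a point of $Z(v)$. Define

$$\rho_t=\frac{f(\theta_t)-c}{\tau_t},\qquad q_t=\frac{\Gamma(f'(\theta_t)+\tau_tv,\theta_t)}{\tau_t}\ge0,\qquad W_t=\rho_t+\langle v,\theta_t\rangle.$$

The sequences $\rho_t$ and $W_t$ are bounded. Along any subsequence with $q_t\to0$, all cluster points of $\theta_t$ lie in $Z(v)$.

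*Step 1: $W_t$ is almost increasing.* Apply Lemma 1 with $w=\tau_tv$ and arbitrarily small $\eta\le1/2$. This gives

$$|\rho_t|\le\tfrac32q_t+o(1). \tag{8}$$

Next apply (4) with $b=\tau_tv$ and divide by $\tau_{t+1}$. Write $\chi_t=\tau_t/\tau_{t+1}=1+(\frac12+o(1))\gamma_t$. Since $\|w_t\|+\gamma_t=o(\tau_t)$,

$$\rho_{t+1}-\chi_t\rho_t+\chi_t\langle v,\theta_{t+1}-\theta_t\rangle\ge\chi_t\gamma_t(q_t-o(1)).$$

Here $\rho_t$ is bounded, $\|\theta_{t+1}-\theta_t\|=O(\gamma_t)$, and eventually $\chi_t\ge1$. Therefore

$$W_{t+1}-W_t\ge\gamma_t\big(q_t+\tfrac12\rho_t-o(1)\big).$$

By (8), there are positive numbers $\zeta_t\to0$ such that, for large $t$,

$$W_{t+1}-W_t\ge\gamma_t\big(\tfrac14q_t-\zeta_t\big). \tag{9}$$

*Step 2: $W_t$ converges.* We use a level-crossing argument familiar from stochastic approximation [3]. Suppose $\liminf W_t<\limsup W_t$. Choose $\nu$ strictly between them and outside the finite set $\{\langle v,\theta\rangle:\theta\in Z(v)\}$.

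There are infinitely many $t$ with $W_t\ge\nu>W_{t+1}$. At these times (9) gives $q_t<4\zeta_t$ and $\nu\le W_t<\nu+\gamma_t\zeta_t$. Along them $q_t\to0$, so $\rho_t\to0$ by (8), and hence $\langle v,\theta_t\rangle\to\nu$. A cluster point $\theta$ of this subsequence lies in $Z(v)$ and has $\langle v,\theta\rangle=\nu$. This contradicts the choice of $\nu$.

*Step 3: all cluster points lie in $Z(v)$.* Sum (9) over $T\le t<2T$. By Step 2 and the bounds $1/(2T)\le\gamma_t\le2/T$,

$$m_T:=\frac1T+\frac1T\sum_{t=T}^{2T-1}q_t\longrightarrow0.$$

For large $T$, one of the first $\lceil T\sqrt{m_T}\rceil$ indices of this window, say $t(T)$, has $q_{t(T)}\le\sqrt{m_T}$. Also $\|\theta_{t(T)}-\theta_T\|\le2\sqrt{m_T}\operatorname{diam}P$. So every cluster point of $\theta_T$ is a cluster point of $\theta_{t(T)}$, and lies in $Z(v)$.

The set $Z(v)$ is finite and the increments tend to zero. Hence $\theta_t$ converges. ∎

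In Algorithm 2, $a_t=\lfloor tp+U\rfloor$, so $|S_t|<1$. Identity (6) gives part 1 of Theorem 2 and shows that $w_t=F_t'(\theta_t)-f'(\theta_t)=O(1/t)$. By Lemma 3, $Z(v)$ is finite with probability one. Proposition 1 with $\tau_t=\omega_t/t$ gives parts 2 and 3. When $v=0$, inequality (4) gives (5) with $r_t=1/t$, and Lemma 4 applies. This proves Theorem 2. ∎

The same arguments have two further consequences. First, adding the tilt $\omega_t\delta_tv$ to Algorithm 1, with no other change, makes its iterates converge almost surely on every instance. Second, classical Frank–Wolfe with step $2/(t+1)$ attains the rate $O(1/t)$, both for the distance of the value to its limit and for the averaged gap, for every analytic objective on every polytope.

## 4 Examples

### 4.1 Sharpness of the Rates and the Effect of $p$

Take $K=V=2$, let $\beta$ be the identity matrix, and set $d=(2,1)$, $\alpha=1/2$, $\epsilon=0.1$. Then $f(x)=\frac32\log x_1+\frac12\log x_2$, whose only stationary point is $\theta^*=(3/4,1/4)$. For every $p$, Theorem 1 gives almost surely

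$$0.09\le\limsup_{T\to\infty}\overline{\mathrm{gap}}_T/\delta_T\le40.$$

Thus both the order in $T$ and the factor $1/\sqrt{p(1-p)}$ are exact. This quantifies the advice in [23] to keep $p$ away from 0 and 1.

By part 4, $\|\theta_t-\theta^*\|$ exceeds a positive multiple of $\delta_t$ infinitely often. By strong concavity, $f(\theta^*)-f(\theta_t)$ then exceeds a positive multiple of $\log\log t/t$. For $p=1/2$, the rate $O(1/t)$ stated in [21] therefore fails almost surely for the distance, the gap and the value.

On the same instance, the steps of Algorithm 2 eventually have length at least a constant times $1/t$, because $\theta^*$ is not a vertex. Near $\theta^*$, the gap is at least a constant times the distance to $\theta^*$. Of any two consecutive late iterates, one thus has gap at least a constant times $1/t$. So the gap bound of Theorem 2 is exact for $v=0$, and exact up to the factor $\omega_T$ otherwise.

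### 4.2 A Curve of Stationary Points

Take $K=V=3$, $d=(1,1,0)$, $\alpha=1/2$, $\epsilon=0.1$, and

$$\beta_1=(\tfrac12,0,\tfrac12),\qquad\beta_2=(0,\tfrac12,\tfrac12),\qquad\beta_3=(\tfrac12,\tfrac12,0).$$

On the simplex $(x_1+x_3)(x_2+x_3)=x_1x_2+x_3$, so

$$f(x)=\log\frac{x_1x_2+x_3}{4\sqrt{x_1x_2x_3}}.$$

This function is minimized along the curve $x_3=x_1x_2$, which passes through the interior point $(1/2,1/3,1/6)$. There are therefore infinitely many stationary points. The conclusion of Lemma 2 can thus fail at $\alpha=1/(K-1)$, the smallest element of $R_K$. Theorem 2 still applies.

## 5 Conclusion

We have determined the almost sure rate of G-OPE and proved that its iterates converge for every document and topic matrix when $\alpha\notin R_K$. TG-OPE removes this last restriction and improves the rate to nearly $1/t$.

The results have limits. The rates are asymptotic, and the time at which they take effect depends on the instance. The sharp gap bounds concern the average over a window, and for the last iterate we prove only their square root. The limit is shown to be stationary, not necessarily a local maximum. For $\alpha\in R_K$ we do not claim that the untilted iterates converge.

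## 6 Proofs of Lemmas 1 and 3

We call a set or map *definable* if it is globally subanalytic. We use the following standard facts; see [8] for the first three.

**(S1)** Semialgebraic sets and the graphs of $f$ and $f'$ over $P$ are definable. So is every set described from definable sets by a first-order formula. A definable subset of $\mathbb R$ is a finite union of points and intervals. Definable sets are measurable, and those of positive measure contain an open box.

**(S2)** *Definable choice.* A definable family of nonempty sets has a definable selection.

**(S3)** *Curve selection.* If $a$ lies in the closure of a definable set $X$, there is a curve, analytic near $s=0$, that equals $a$ at $0$ and lies in $X$ for small $s>0$.

**(S4)** *Puiseux's theorem with parameters* ([17], combined with analytic cell decomposition [8]). Let $B$ be an open box and let $\Phi:B\times(0,1)\to\mathbb R^n$ be bounded and definable. There are an open box $B'\subset B$, an integer $q\ge1$ and $s_0>0$ such that $(b,s)\mapsto\Phi(b,s^q)$ extends analytically from $B'\times(0,s_0)$ to $B'\times(-s_0,s_0)$.

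Let $z_1,\dots,z_N$ be the vertices of $P$, and put $\sigma_i(u)=\max_l\langle u,z_l\rangle-\langle u,z_i\rangle\ge0$. Suppose $x=\sum_i\mu_iz_i$, where $\mu\in\Delta_N$ depends smoothly on parameters, and let $\partial$ be a derivative in one of them. Since $\sum_i\partial\mu_i=0$,

$$\Gamma(u,x)=\sum_i\sigma_i(u)\mu_i,\qquad\langle u,\partial x\rangle=-\sum_i\sigma_i(u)\,\partial\mu_i. \tag{10}$$

**Proof of Lemma 1:** We adapt to the gap the curve-selection proof of the Bochnak–Łojasiewicz gradient inequality (see [12] for that inequality).

Let $X$ be the set of $(\mu,w)\in\Delta_N\times\mathbb R^K$ for which (2) fails at $x=\sum_i\mu_iz_i$. It is definable, and it is bounded because $\eta\|w\|<|f(x)-c|$ on $X$. If the lemma is false, the closure of $X$ contains a point with $f(x)=c$. Take an analytic curve $(\mu(s),w(s))$ from that point as in (S3).

The analytic function $E(s)=f(x(s))-c$ vanishes at $0$ and is nonzero for small $s>0$. Let $m\ge1$ be its order at $0$. Then $w(s)=O(s^m)$. Put $u=f'(x)+w$. By (10),

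$$mE(s)+O(s^{m+1})=sE'(s)=-\sum_i\sigma_i(u)\,s\mu_i'(s)-s\langle w,x'(s)\rangle.$$

The last term is $O(s^{m+1})$. The $\sigma_i(u)$ are bounded, so the same is true of each summand whose $\mu_i$ vanishes identically or to order greater than $m$. Every other $\mu_i$ satisfies $|s\mu_i'(s)|\le(m+o(1))\mu_i(s)$. Using (10) again,

$$|E(s)|\le(1+o(1))\,\Gamma(u,x)+o(|E(s)|)\qquad(s\downarrow0).$$

But $\Gamma(u,x)<|E(s)|/(1+\eta)$ on $X$, a contradiction. ∎

Taking $w=0$ in Lemma 1 shows that the values of $f$ at stationary points have no accumulation point. They are bounded, so there are finitely many.

**Proof of Lemma 3:** Generic finiteness under a fixed linear perturbation is known for semialgebraic problems [9]. Here the perturbation vanishes and the points are only approximately stationary. We use a form of the classical argument that limits of subanalytic isotropic sets are isotropic; compare [11].

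By (S1), the sets

$$N_k=\{(v,\xi)\in\mathbb R^{K+1}:\ \xi=y_k\text{ for some }y\in Z(v)\},\qquad k=1,\dots,K,$$

are definable. Suppose that all of them are null. By Fubini's theorem, for almost every $v$ each coordinate projection of $Z(v)$ is null, hence finite by (S1). Then $Z(v)$ is finite. So it suffices to rule out that some $N_k$ contains an open box $B$.

*Step 1: an analytic family.* Given such a box, (S2) provides a definable map $y(v,\xi)\in Z(v)$ on $B$ with $y_k(v,\xi)=\xi$. There are finitely many stationary values, so after shrinking $B$ we may assume that $f(y)$ is a constant $c$.

Let $(x_n,\tau_n)$ witness $y\in Z(v)$. Lemma 1, with $w=\tau_nv$ and arbitrarily small $\eta$, gives $(f(x_n)-c)/\tau_n\to0$. By (S2) there are therefore definable functions $\mu\in\Delta_N$ and $\tau\in(0,s)$ of $(v,\xi,s)\in B\times(0,1)$ such that

$$\|x-y\|<s,\qquad\Gamma(f'(x)+\tau v,x)<s\tau,\qquad|\rho|<s,$$

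where $x=\sum_i\mu_iz_i$ and $\rho=(f(x)-c)/\tau$.

Apply (S4) to $(\mu,\tau,\rho)$. After shrinking $B$ and replacing $s$ by a power of $s$, these functions are analytic across $s=0$. At $s=0$ we have $x=y$ and $\rho=0$ throughout $B$. In particular, $y$ is analytic.

Each of the functions $\mu_i$ and $\tau$ is either identically zero or has the form $s^m\phi$, with $\phi$ analytic and not identically zero on $\{s=0\}$. Shrink $B$ so that none of these $\phi$ vanishes on $B\times\{0\}$. Let $\partial$ be any partial derivative in $(v,\xi)$. At each point of $B$, as $s\downarrow0$,

$$\partial\mu_i=O(\mu_i),\qquad\partial\tau=O(\tau),\qquad\rho\to0,\qquad\partial\rho\to0.$$

*Step 2: differentiation.* Differentiating $f(x)=c+\rho\tau$ gives

$$\langle f'(x),\partial x\rangle=\tau\,\partial\rho+\rho\,\partial\tau=o(\tau).$$

With $u=f'(x)+\tau v$, the two identities (10) give

$$|\langle u,\partial x\rangle|\le\sum_i\sigma_i(u)|\partial\mu_i|=O(\Gamma(u,x))=o(\tau).$$

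Subtract, divide by $\tau$, and let $s\downarrow0$. We obtain $\langle v,\partial y\rangle=0$ on $B$ for every $\partial$.

The analytic function $\psi=\langle v,y\rangle$ therefore satisfies

$$\frac{\partial\psi}{\partial\xi}=0,\qquad\frac{\partial\psi}{\partial v_k}=y_k=\xi.$$

Its mixed derivative in $\xi$ and $v_k$ equals both $0$ and $1$, a contradiction. ∎

## 7 Proof of Lemma 2

The function $e^f$ is a product of powers of linear forms. Such products have finitely many critical points for generic exponents [16, 22], and positive-dimensional critical sets are related to resonance of the exponents [7]. The following argument, in that spirit, identifies the possible exceptions for (1).

Write $\ell_j(x)=\sum_kx_k\beta_{kj}$. The derivatives

$$\partial_kf(x)=\sum_j\frac{d_j\beta_{kj}}{\ell_j(x)}+\frac{\alpha-1}{x_k}$$

are rational functions. For nonempty $I\subset\{1,\dots,K\}$, let $Y_I$ be the set of $x\in\mathbb C^K$ at which all $x_k$ and all $\ell_j(x)$ are nonzero and

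$$\sum_kx_k=1,\qquad x_k=\epsilon\quad(k\notin I),\qquad\partial_kf(x)=\partial_lf(x)\quad(k,l\in I).$$

By (7), a stationary point $\theta$ lies in $Y_I$ for $I=\{k:\theta_k>\epsilon\}$. It suffices to show that $\alpha\in R_K$ whenever some $Y_I$ is infinite.

An infinite $Y_I$ is a quasi-affine variety of positive dimension, so it contains an irreducible curve. The coordinates are meromorphic functions on the compact Riemann surface obtained by normalizing the projective closure of this curve. Some coordinate is nonconstant and therefore has a zero.

Let $s$ be a local parameter at that zero, so that $x(s)\in Y_I$ for small $s\ne0$. Let $m_k$ and $n_j$ be the orders at $s=0$ of $x_k(s)$ and $\ell_j(x(s))$. They are integers, and $m=\max_km_k\ge1$.

Fix $\zeta\in(0,1)$. The vector $x(\zeta s)-x(s)$ is supported on $I$ and its coordinates sum to zero. Hence $\sum_k\partial_kf(x(s))\,(x_k(\zeta s)-x_k(s))=0$, that is,

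$$\sum_jd_j\Big(\frac{\ell_j(x(\zeta s))}{\ell_j(x(s))}-1\Big)=(1-\alpha)\sum_k\Big(\frac{x_k(\zeta s)}{x_k(s)}-1\Big).$$

Letting $s\to0$ gives

$$\sum_jd_j(\zeta^{n_j}-1)=(1-\alpha)\sum_k(\zeta^{m_k}-1).$$

This holds for all $\zeta\in(0,1)$, so it is an identity of Laurent polynomials. Comparing the coefficients of $\zeta^m$,

$$\sum_{j:\,n_j=m}d_j=(1-\alpha)q,\qquad q=\#\{k:m_k=m\}.$$

The coordinates sum to one, so they cannot all vanish at $s=0$. Thus $1\le q\le K-1$. The left side is a nonnegative integer, so $\alpha q$ is an integer with $0<\alpha q\le q$. Therefore $\alpha\in R_K$. ∎
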